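# Solvability of Energy-to-Peak Filtering for Lipschitz Descriptor Systems Is Not a Borel Condition on the System Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when given system matrices admit an energy-to-peak filter for every nonlinearity with a given Lipschitz constant. Filters are arbitrary causal maps whose error must tend to zero along each input. We construct a fixed system with one real parameter in its output matrix. For each parameter value, either a stable convergent filter of gain zero exists for all the nonlinearities, or for one bilinear choice no convergent filter exists. The first alternative holds on a complete coanalytic set, which is not Borel. Hence no LMI, no hierarchy of LMIs and no condition asking for a continuous storage function is necessary and sufficient. With linear dynamics and one output nonlinearity, the optimal gain of convergent filters is a non-Borel function of the parameter. If exponential convergence is required, solvability is not semi-decidable. The systems constructed are not asymptotically stable and have no additive measurement noise. The main tool is a single quadratic state inequality that forces a linear system to execute a prescribed polyhedral transition system exactly.

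*keywords*: Energy-to-Peak Filtering, Descriptor Systems, Lipschitz Systems, LMI Hierarchies, Converse Lyapunov Theorems, Undecidability

## I. Introduction

Descriptor models combine differential equations with algebraic constraints, and are common in circuits, mechanics and power networks. When such a model contains nonlinear terms, estimator design usually retains only the system matrices and the Lipschitz constants. This approach goes back to Thau [2] and was developed in [3], [4] and, for descriptor systems, in [5], [6]. Abbaszadeh [1] applied it to energy-to-peak filtering, where the peak of the error in an output $z=Hx$ is bounded by the energy of the disturbance.

The design conditions in this literature are sufficient conditions. One would like an exact test, or at least a sequence of tests that eventually succeeds whenever a filter exists. Neighbouring results make this plausible. Minimax estimation for linear descriptor systems has necessary and sufficient conditions [7]. Stability of linear differential inclusions [8] and uniform detectability of the whole state [9] have converse Lyapunov theorems.

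The closest negative results are undecidability theorems. They concern boundedness of matrix products [10], uniform stability of continuous-time switched systems [11], and reachability of discrete-time linear systems with nonconvex control sets [12]; see [13] for reachability in continuous time. All these properties still have exact certificates, such as a nonincreasing norm or a finite control sequence. Undecidability alone therefore does not exclude an exact hierarchy or a converse Lyapunov theorem.

In this paper we show that Lipschitz filtering has neither. In each result the dimensions are fixed and one entry of the output matrix varies.

1. The set of values for which a convergent filter exists for all nonlinearities is complete coanalytic (Theorem 1). Thus no Borel condition on the matrices and on a certificate from a Polish space characterizes it (Corollary 1).
2. With linear dynamics and one output nonlinearity, the optimal energy-to-peak gain of convergent filters is not Borel measurable (Theorem 2).
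3. The existence of exponentially convergent filters is not semi-decidable (Theorem 3).

Theorems 1 and 3 use a state nonlinearity entering through a matrix $G$, together with an output nonlinearity. For rectangular descriptor systems the output nonlinearity alone suffices (Corollary 2). In Theorems 1 and 2, convergence is not required to be uniform in the input. We use the problem formulation of [1] but none of its results.

Several ingredients are classical: counter machines [14], their simulation by piecewise affine maps [15], and the link between recurrence and well-founded trees [16]. Our basic identity is of Picone type, written for a quadratic differential form [19]. What is new, to our knowledge, is the exact embedding into one quadratic constraint and its consequences for filtering.

Section II states the problem and collects preliminary lemmas. Section III gives the embedding, and Section IV proves the main results. Section V contains examples.

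## II. Preliminaries and Problem Statement

Consider the class of systems

$$
(\Sigma):\quad \mathbf E\dot x=Ax+G\Phi(x,u)+Bw,\qquad y=Cx+\Psi(x,u),\qquad z=Hx .
$$

The known input $u$ is measurable and locally bounded, and the disturbance $w$ is locally square integrable. Solutions are locally absolutely continuous. The maps $\Phi,\Psi$ are continuous, vanish at $x=0$, and are $1$-Lipschitz in the Euclidean norm with respect to $x$ for each $u$. One such pair is

$$
\Phi_0(x,u)=\frac{u_1x}{\max(1,\|u_1\|)},\qquad \Psi_0(x,u)=\frac{u_2x}{\max(1,\|u_2\|)},
$$

where $u=(u_1,u_2)$ is a pair of matrices. We call the resulting system *bilinear*. We write $D=d/dt$, and $K$ denotes constants that depend only on fixed matrices.

### A. Filter Structure

A *filter* is any rule that assigns an estimate $z_F(t)$ to the restriction of $(u,y)$ to $[0,t]$. It may depend on $\Phi$ and $\Psi$. No regularity or order is imposed. Put $e=z-z_F$. The filter is *convergent* if $e(t)\to0$ along every solution with $w=0$. It is *stable* if $\sup_t|e(t)|$ is bounded by a fixed multiple of $|x(0)|$ along these solutions.

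### B. Disturbance Attenuation Level

A filter has *level* $\mu$ if

$$
x(0)=0\quad\Longrightarrow\quad |e(t)|\le\mu\|w\|_{\mathcal L_2[0,t]}\quad\text{for all }t .
$$

By causality this is the usual bound $\|e\|_\infty\le\mu\|w\|_2$. The best level that can be guaranteed from the matrices and the Lipschitz constants is

$$
\mu^*=\sup_{\Phi,\Psi}\ \inf\{\mu:\ \text{some convergent filter has level }\mu\},\qquad \inf\emptyset=\infty .
$$

**Lemma 1.** *Let $\mathbf E=I$.*

*(a) If two solutions have the same input and output on $[0,T]$, their difference $\delta$ satisfies $|C\delta|\le|\delta|$ there.*

*(b) Suppose that $\bar x$ never vanishes and $\dot{\bar x}=A\bar x+G\phi+Bw$, with $|\phi|\le|\bar x|$ and $|C\bar x|\le|\bar x|$. Then, for a suitable input, $\bar x$ solves the bilinear system with $y=0$.*

**Proof:** Part (a) is the Lipschitz inequality for $\Psi$. For (b), take $u_1=\phi\bar x^T/|\bar x|^2$ and $u_2=-C\bar x\bar x^T/|\bar x|^2$. ∎

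### C. Transition Relations

A *transition relation* $\mathcal R\subset\mathbb R^k\times\mathbb R^k$ is a finite union of bounded rational polytopes. An *orbit* is a finite or infinite sequence $s_0,s_1,\dots$ with $(s_l,s_{l+1})\in\mathcal R$. Two coordinates of $s$ are distinguished: the *parameter*, which no transition changes, and the *flag*. A *$\theta$-orbit* is an orbit with parameter $\theta$.

**Lemma 2.** *There are rational polynomials $f_1,\dots,f_r$ of degree at most two in $p=(p^-,p^+,p^\circ)\in\mathbb R^d$, with $f_1=|p|^2-N$ and $N>0$, whose common zero set $\mathcal S$ projects onto $\mathcal R$ under $p\mapsto(p^-,p^+)$.*

**Proof:** Let $v_{ij}$ be the vertices of the $i$th polytope. Introduce variables $t_{ij}$ and impose

$$
(p^-,p^+)=\sum t_{ij}^2v_{ij},\qquad \sum t_{ij}^2=1,\qquad t_{ij}t_{i'j'}=0\quad(i\ne i').
$$

The solution set is bounded. One more slack variable puts it on a sphere. ∎

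We also use the word orbit for a sequence $p_l\in\mathcal S$ with $p_l^+=p_{l+1}^-$. The parameter and flag of $p$ are those of $p^-$.

We need the following standard facts. A set is *analytic* if it is the projection of a Borel set along a Polish space, and *coanalytic* if its complement is analytic. A coanalytic set is *complete* if every coanalytic subset of $2^{\mathbb N}$ is its preimage under a continuous map. A complete coanalytic set is not analytic, and hence not Borel. The set of trees on $\mathbb N$ without an infinite branch is complete coanalytic [17]. The set of indices of recursively enumerable trees without an infinite branch is $\Pi^1_1$-complete [18, Ch. 16].

Put $\theta_i=1-3^{-i}$ for $i\in\mathbb N$.

**Lemma 3.** *There are transition relations $\mathcal R_1,\mathcal R_2$ with the following properties.*

*(a) The flag of $\mathcal R_1$ takes the values $0$ and $1$. Let $\mathcal G$ be the set of real $\theta$ such that every infinite $\theta$-orbit has only finitely many flags equal to $1$. Then $\mathcal G$ is complete coanalytic, and $\{i:\theta_i\in\mathcal G\}$ is $\Pi^1_1$-complete.*

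*(b) In $\mathcal R_2$ the modulus $\lambda$ of the flag is constant along orbits, and its sign is free at each step. If the $i$th Turing machine halts on empty input, there is an infinite $\theta_i$-orbit with $\lambda>0$. Otherwise every $\theta_i$-orbit with $L$ terms has $\lambda\le2^{1-L/2}$.*

**Proof:** A configuration contains a line number, the flag, the parameter $\theta\in[0,1]$, a tape register $o\in[0,1]$ and finitely many counters in $[0,1]$. A counter represents the integer $n$ by $2^{-n}$. Each of the following instructions is a finite union of rational polytopes.

- Increment a counter by halving it, or clear it by setting it to $1$.
- If a counter equals $1$, go to one line. If it is at most $1/2$, double it and go to another.
- Rewind the tape by setting $o$ to $\theta$.
- If $o\le1/3$, read bit $0$ and replace $o$ by $3o$. If $o\ge2/3$, read bit $1$ and replace $o$ by $3o-2$.
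- Go to either of two lines.

For $X\in2^{\mathbb N}$ put $\theta(X)=2\sum_{j\ge0}X_j3^{-j-1}$. With parameter $\theta(X)$ and counters of the form $2^{-n}$, these instructions run a nondeterministic counter machine with oracle $X$. Such a machine can perform any oracle computation [14].

Orbits may start from arbitrary register contents. However, a loop that counts a counter down to zero terminates only if the counter has the form $2^{-n}$.

(a) Identify integers with finite sequences of integers. For $X=1^i0Y$, let $T_X$ be the tree of sequences on all of whose initial segments the $i$th machine with oracle $Y$ halts. Let $\mathcal R_1$ run the following program. The flag is $1$ only on its first line.

1. Clear every counter except the first, and rewind.
2. Count the first counter down to zero, copying its value $s$.
3. Choose an integer by a nondeterministic loop, and append it to $s$.
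4. Read $i$, and run the computations that verify $s\in T_X$. If they halt, put $s$ in the first counter and return to the first line.

Suppose an infinite $\theta(X)$-orbit visits the first line infinitely often. After its first visit, step 2 terminates, and from then on the computation is a genuine one. It therefore builds an infinite branch of $T_X$. Conversely, an infinite branch gives such an orbit, starting from the empty sequence. Thus $\theta(X)\in\mathcal G$ exactly when $T_X$ has no infinite branch.

Choose $i_0$ so that the $i_0$th machine halts on $s$ exactly when $Y(s)=1$. The continuous map $Y\mapsto\theta(1^{i_0}0Y)$ reduces the trees without infinite branches to $\mathcal G$. The complement of $\mathcal G$ is the projection of a Borel subset of $\mathbb R\times\mathcal S^{\mathbb N}$, so $\mathcal G$ is coanalytic. Finally, $\theta(1^i000\dots)=\theta_i$, which gives the second assertion.

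(b) From its first line, the program clears all counters, rewinds, reads $i$ and simulates the $i$th machine. If that machine halts, the program returns to its first line. Add a constant register $\lambda\in[0,1]$ and a timer confined to $[\lambda,1]$, and let the flag be $\pm\lambda$. Every step doubles the timer, except that a step into the first line resets it to $\lambda$.

If the machine halts and one round takes $n$ steps, then $\lambda=2^{-n}$ gives an infinite orbit. Otherwise an orbit visits the first line at most once. It then consists of at most two stretches of doubling, each with at most $1+\log_2(1/\lambda)$ terms. ∎

## III. Converting Transition Relations into One Quadratic Constraint

Write $\sigma=\sin t$ and $\tau=\cos t$. For $U\in C^1$ and $V\in C^2$ with values in a Euclidean space, define

$$
\mathcal K(U,V)=\|U\|^2+\|V\|^2+D\langle U,V\rangle+\tfrac12D^2\|V\|^2 .
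$$

For scalars, $\mathcal K(\tau,\sigma)=3\tau^2-\sigma^2$. Expanding the derivative shows that, for every scalar $\chi\in C^2$,

$$
\chi^2\mathcal K=\|\chi U-\dot\chi V\|^2+\chi(\chi+\ddot\chi)\|V\|^2+D\Big[\chi^2\langle U+\dot V,V\rangle-\chi\dot\chi\|V\|^2\Big].\tag{1}
$$

**Lemma 4.** *Let $r\in\mathbb R$, and let $\ell\ge0$ be continuous. Then*

$$
\mathcal K(U,V)+\ell\le r^2(3\tau^2-\sigma^2)\quad\text{on }[0,\pi]\tag{2}
$$

*if and only if $\ell=0$ and $(U,V)=(\tau\rho,\sigma\rho)$ for a function $\rho$ with $\|\rho(t)\|\equiv|r|$.*

**Proof:** Take $\chi=\sigma$ in (1). The middle term vanishes, and the bracket vanishes at $0$ and $\pi$. Applied to the pair $(\tau,\sigma)$, this gives $\int_0^\pi\sigma^2(3\tau^2-\sigma^2)\,dt=0$. Multiplying (2) by $\sigma^2$ and integrating therefore yields

$$
\int_0^\pi\big(\|\sigma U-\tau V\|^2+\sigma^2\ell\big)\,dt\le0 .
$$

Hence $\sigma U=\tau V$ and $\ell=0$, and (2) is an equality everywhere. In particular $V(0)=0$, and $(U,V)=(\tau\rho,\sigma\rho)$ with $\rho=\tau U+\sigma V$.

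When $\sigma U=\tau V$, identity (1) reduces to $\sigma^2\mathcal K=\frac12D(\sigma^2D\|V\|^2)$. Apply this to $(U,V)$ and to $(r\tau,r\sigma)$, which have the same $\mathcal K$. Integrating twice from $0$ gives $\|V\|^2=r^2\sigma^2$, so $\|\rho\|=|r|$.

For the converse, $\mathcal K$ depends only on $\|U\|^2$, $\|V\|^2$ and $\langle U,V\rangle$. These agree with the corresponding quantities for $(r\tau,r\sigma)$. ∎

Thus one inequality imposes any number of time-varying linear relations, together with one quadratic equation. We now choose these to describe a given transition relation.

**The equations.** Fix $\mathcal S$ as in Lemma 2. For $\alpha=(\alpha^0,\alpha^-,\alpha^+,\alpha^\circ)\in\mathbb R^{1+d}$, let $\hat f_i(\alpha)$ be the quadratic form with $\hat f_i(1,p)=f_i(p)$. Let $q_1,\dots,q_M$ list the following quadratic forms in $(\alpha,\beta)$: all $\hat f_i(\alpha)$, all $\hat f_i(\beta)$, and the components of

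$$
(\alpha^0+\beta^0)(\alpha^--\beta^+),\qquad(\alpha^0-\beta^0)(\alpha^++\beta^-).\tag{3}
$$

Fix an odd integer $m\ge M+11$.

**The signals.** Introduce $\mathbb R^{1+d}$-valued signals $a_j$ $(0\le j\le m-4)$ and $b_j$ $(4\le j\le m)$, and scalar signals $h_-,h_0,h_+$. Three of them are defined by

$$
a_1=\dot a_0/m,\qquad b_{m-1}=-\dot b_m/m,\qquad h_-=h_+-2\dot h_0/m .\tag{4}
$$

Collect all the others in a vector $v$. Form $(U,V)$ by stacking the pairs

$$
(a_{j+1},a_j)\ \ (0\le j\le m-5),\quad (b_{j+1},b_j)\ \ (4\le j\le m-1),\quad (h_+,h_0),\quad (h_0,h_-).
$$

Denote the corresponding blocks of a vector $\rho$ by $\rho^a_j,\rho^b_j,\rho',\rho''$. We use the norm

$$
\begin{aligned}
\|\rho\|^2={}&\frac1{N+1}\sum_{j=0}^{m-1}\binom{m-1}{j}n_j+\rho'^2+\rho''^2+\varepsilon\sum_{i=1}^Mq_i(\rho^a_{3+i},\rho^b_{3+i})\\
&-\varepsilon\big[(\rho^a_0)^0(\rho^b_{m-2})^0+(\rho^a_1)^0(\rho^b_{m-1})^0\big].
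\end{aligned}\tag{5}
$$

Here $n_j$ is the average of those of $|\rho^a_j|^2,|\rho^b_j|^2$ that exist. The rational number $\varepsilon>0$ is small enough for (5) to be positive definite.

**The linear system.** Superscripts $\mathrm p$ and $\mathrm f$ denote the parameter and flag coordinates. Let

$$
(\Lambda):\quad \dot c_1=-c_2,\quad\dot c_2=c_1,\quad (D+1)^4v=\omega,\quad (D+1)^2z=g:=a_0^{\mathrm f}+b_{m-1}^{\mathrm f}.
$$

Its state is $x=(c,v,\dot v,\ddot v,\dddot v,z,\dot z)$, and its input $\omega$ is locally integrable. We call $c$ the *clock*. Since $U$ and $V$ are linear in $(v,\dot v)$, the expression $\mathcal K(U,V)$ is a rational quadratic form in $x$.

Fix $\kappa>0$, whose value plays no role in Proposition 1. A trajectory is *admissible* on an interval if it satisfies there

$$
\mathcal K(U,V)+\kappa\,(\theta a_0^0-a_0^{\mathrm p})^2\le3c_1^2-c_2^2 .\tag{6}
$$

Let $I_l=(l\pi/2,(l+1)\pi/2)$. A trajectory *carries* the orbit $(p_l)$ if, on each $I_l$ in question,

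$$
a_j=\alpha\,\sigma^{m-j}\tau^j,\qquad b_j=\beta\,\sigma^{m-j}\tau^j,\qquad h_0=\eta\,|\sigma\tau|^{m/2}.\tag{7}
$$

Here $\eta$ is constant on $I_l$, $\alpha=\pm(1,p_{l'})$ and $\beta=\pm(1,p_{l''})$, where $l'$ is the odd and $l''$ the even member of $\{l,l+1\}$.

**Proposition 1.** *There are constants $W,K$, independent of $\theta$, with the following properties.*

*(a) Every infinite $\theta$-orbit is carried by an admissible trajectory on $[0,\infty)$ with $c=(\tau,\sigma)$ and $|\omega|\le W$.*

*(b) Every trajectory with $c=(\tau,\sigma)$ that is admissible on $[0,k\pi]$, $k\ge1$, carries a $\theta$-orbit $p_0,\dots,p_{2k}$.*

*(c) Every trajectory that is admissible on $[0,T]$ satisfies*

$$
|z(T)|\le K\big(|c(0)|+e^{-T/8}|x(0)|\big).\tag{8}
$$

**Proof:** (b) Apply Lemma 4 on each interval $[j\pi,(j+1)\pi]$. It gives $\sigma U=\tau V$, $\|\rho\|=1$ and $a_0^{\mathrm p}=\theta a_0^0$. By (4), the linear relations include

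$$
\sigma\dot a_0=m\tau a_0,\qquad \tau\dot b_m=-m\sigma b_m,\qquad \dot h_0=\frac m2\Big(\frac\tau\sigma-\frac\sigma\tau\Big)h_0 .
$$

Together with $\sigma a_{j+1}=\tau a_j$ and $\sigma b_{j+1}=\tau b_j$, these give the form (7). The vector $\alpha$ is constant between zeros of $\sigma$, the vector $\beta$ is constant between zeros of $\tau$, and $\eta$ is constant on each $I_l$.

Put $\psi_j=\sigma^{m-1-j}\tau^j$. The blocks of $\rho=V/\sigma$ are $\alpha\psi_j$, $\beta\psi_j$, $h_0/\sigma$ and $h_0/\tau$. We have

$$
\sum_j\binom{m-1}j\psi_j^2=1,\qquad \psi_0\psi_{m-2}+\psi_1\psi_{m-1}=\sigma^m\tau^{m-2}+\sigma^{m-2}\tau^m=(\sigma\tau)^{m-2}.
$$

Since $m$ is odd, $\rho'^2+\rho''^2=(-1)^l\eta^2(\sigma\tau)^{m-2}$ on $I_l$. Substitution in (5) gives

$$
\begin{aligned}
\|\rho\|^2-1={}&\sum_{j=0}^{m-1}\binom{m-1}j\Big(\frac{\nu_j}{N+1}-1\Big)\psi_j^2+\varepsilon\sum_{i=1}^Mq_i(\alpha,\beta)\psi_{3+i}^2\\
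&+\big((-1)^l\eta^2-\varepsilon\alpha^0\beta^0\big)\big(\sigma^m\tau^{m-2}+\sigma^{m-2}\tau^m\big),
\end{aligned}\tag{9}
$$

where $\nu_j$ is $|\alpha|^2$, $|\beta|^2$ or their average.

Distinct monomials of degree $2m-2$ in $\sigma,\tau$ are linearly independent on $I_l$. The terms $j=0$ and $j=m-1$ give $|\alpha|^2=|\beta|^2=N+1$. The remaining terms then give

$$
q_i(\alpha,\beta)=0\quad(1\le i\le M),\qquad \eta^2=(-1)^l\varepsilon\alpha^0\beta^0 .
$$

The equations $\hat f_1(\alpha)=\hat f_1(\beta)=0$ force $\alpha^0,\beta^0\in\{\pm1\}$. Hence $\alpha^0\beta^0=(-1)^l$, and both $\alpha/\alpha^0$ and $\beta/\beta^0$ lie in $\{1\}\times\mathcal S$.

This defines $p_l$ on $I_{l-1}\cup I_l$, from $\alpha$ for odd $l$ and from $\beta$ for even $l$. For even $l$, the first expression in (3) gives $p_l^+=p_{l+1}^-$. For odd $l$, the second does. Finally, $a_0^{\mathrm p}=\theta a_0^0$ fixes the parameter.

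(a) Use (7) with $\alpha=\operatorname{sgn}(\sigma)(1,p_{l'})$, $\beta=\operatorname{sgn}(\tau)(1,p_{l''})$ and $\eta=\sqrt\varepsilon$. Put $h_+=h_0\tau/\sigma$ and $h_-=h_0\sigma/\tau$.

Each component of $v$ vanishes to order at least four wherever its formula changes. Thus $v\in C^3$, with derivatives up to order four bounded independently of the orbit. The relations (4) and $\sigma U=\tau V$ hold, and the right side of (9) vanishes. Lemma 4 shows that the trajectory is admissible.

(c) Put $s=T-t$ and take $\chi=s^2e^{-s/4}$ in (1). Then

$$
\chi+\ddot\chi=\big(2-s+\tfrac{17}{16}s^2\big)e^{-s/4}\ge e^{-s/4}.
$$

The bracket in (1) vanishes at $t=T$. Since $\mathcal K\le3|c|^2$ and $|c|$ is constant,

$$
\int_0^Ts^2e^{-s/2}\|V\|^2dt\le K\big(|c(0)|^2+e^{-T/4}|x(0)|^2\big).
$$

Both $a_0$ and $b_{m-1}$ are blocks of $V$, so $|g|\le K\|V\|$. Also $z(T)=\int_0^Tse^{-s}g\,dt+O(e^{-T/2}|x(0)|)$. The Cauchy–Schwarz inequality gives (8). ∎

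Every clock has the form $r(\cos(t-t_0),\sin(t-t_0))$ with $r\in\mathbb R$ and $t_0\in[0,\pi)$. If $r\neq0$, part (b) applies to $r^{-1}x(t_0+\cdot)$.

**Lemma 5.** *Build $(\Lambda)$ from $\mathcal R_1$. There is $z_0>0$ such that the following hold.*

*(a) If $\theta\notin\mathcal G$, some trajectory from Proposition 1(a) has $\limsup_{t\to\infty}|z(t)|\ge z_0$.*

*(b) Let $\theta\in\mathcal G$. Suppose that $x^j$ is admissible on $[0,j]$, that the states $x^j(0)$ are bounded, and that $z^j(t)\to\bar z(t)$ for each $t$. Then $\bar z(t)=O(e^{-t/8})$.*

**Proof:** On $I_l$, a trajectory that carries an orbit has $g=\alpha^{\mathrm f}\sigma^m+\beta^{\mathrm f}\sigma\tau^{m-1}$.

(a) These two monomials are linearly independent on $I_l$. So $\alpha^{\mathrm f}$ and $\beta^{\mathrm f}$ are integrals of $g$ against test functions supported in $I_l$, with $C^2$ norms bounded independently of $l$. Substitute $g=(D+1)^2z$ and integrate by parts. This gives $\sup_{I_l}|z|\ge z_0$ whenever $p_l$ has flag $1$. Now take an orbit with infinitely many such points.

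(b) If all but finitely many of the clocks vanish, use (8). Otherwise Proposition 1(b) gives $\theta$-orbits of unbounded length. By compactness of $\mathcal S$, a subsequence converges termwise to an infinite $\theta$-orbit. Its flags vanish from some index $l_0$ on.

Flags take only the values $0$ and $1$. So, for every $t_1$, the signals $g^j$ in the subsequence eventually vanish on $[\pi+l_0\pi/2,t_1]$. There $z^j$ lies in the span of $e^{-t}$ and $te^{-t}$. Hence $\bar z$ lies in this span on $[\pi+l_0\pi/2,\infty)$. ∎

**The matrices.** Take $W$ rational and replace the coordinate $c$ by $Wc$. In these coordinates write $(\Lambda)$ as

$$
\dot x=Ax+B\omega,\qquad z=Hx.
$$

The trajectories in Proposition 1(a) now satisfy $|\omega|\le W\le|x|$. For large rational $\kappa$, the form

$$
|x|^2-\kappa^{-1}\big(3c_1^2-c_2^2-\mathcal K(U,V)\big)
$$

is rational and positive definite. By completing squares and using the four-square theorem, write it as $|C'x|^2$, with $C'$ rational and of full column rank. Append to $C'$ the row representing $\theta a_0^0-a_0^{\mathrm p}$, and call the result $C_\theta$. Exactly one entry of $C_\theta$ depends on $\theta$, and that entry is $\theta$ itself. Moreover,

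$$
\text{(6) holds}\quad\Longleftrightarrow\quad|C_\theta x|\le|x| .\tag{10}
$$

## IV. Solvability of the $\mathcal L_2-\mathcal L_\infty$ Filtering Problem

In Theorems 1 and 2, the matrices $A,B,C_\theta,H$ are those built from $\mathcal R_1$. Recall that $\mathcal G$ is complete coanalytic and that $\{i:\theta_i\in\mathcal G\}$ is $\Pi^1_1$-complete.

**Theorem 1.** *Consider*

$$
\dot x=Ax+B\Phi(x,u)+Bw,\qquad y=C_\theta x+\Psi(x,u),\qquad z=Hx .\tag{11}
$$

*(a) If $\theta\in\mathcal G$, then for all $\Phi,\Psi$ there is a filter with $|e(t)|\le K|x(0)|$ and $e(t)\to0$ along every solution, whatever the disturbance. In particular, it is stable, convergent and of level zero.*

*(b) If $\theta\notin\mathcal G$, the bilinear system has no convergent filter.*

**Proof:** (b) Take the trajectory $\bar x$ of Lemma 5(a). By (10) and Lemma 1(b), it solves the bilinear system with $w=0$ and $y=0$ for some input. The zero solution has the same input and output. A convergent filter would force $\bar z(t)\to0$, which is false.

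(a) Choose a continuous surjection $\Gamma:[0,\infty)\to\mathbb R^n$ with $\Gamma(0)=0$ and $|\Gamma(s)|\le2|\Gamma(s')|$ for $s\le s'$. For example, on $[2^j,2^{j+1}]$, $j\in\mathbb Z$, let $\Gamma$ be a Peano curve filling the shell $2^j\le|x|\le2^{j+1}$, with matching endpoints.

Given $(u,y)$ on $[0,t]$, call a solution *consistent* if it has this input and output for some disturbance. By Lemma 1(a) and (10), two consistent solutions differ by an admissible trajectory of $(\Lambda)$. By (8), $z(t)$ is therefore a $K$-Lipschitz function of the initial state of a consistent solution.

Let $S_t$ be the closure of the set of these initial states, and let $Z_t$ be the continuous extension of that function to $S_t$. Define

$$
s_t=\min\{s:\Gamma(s)\in S_t\},\qquad z_F(t)=Z_t(\Gamma(s_t)).\tag{12}
$$

This rule is causal. Let $x$ be the true solution. Since $x(0)\in S_t$, we have $|\Gamma(s_t)|\le2|x(0)|$. Thus $|e(t)|\le3K|x(0)|$.

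The closed sets $S_t$ decrease and contain $x(0)$. So $s_t$ is nondecreasing and bounded, and $\Gamma(s_t)$ converges to a point $x_\infty\in\bigcap_tS_t$. Choose solutions $x^j$, consistent on $[0,j]$, with $x^j(0)\to x_\infty$. Then $z^j(t)\to Z_t(x_\infty)$ for each $t$.

Lemma 5(b), applied to $x^j-x$, gives $Z_t(x_\infty)-z(t)\to0$. Also

$$
|z_F(t)-Z_t(x_\infty)|\le K|\Gamma(s_t)-x_\infty|\to0 .
$$

Hence $e(t)\to0$. ∎

In the next result the state equation is linear, and it is the level that depends on $\theta$.

**Theorem 2.** *There is a rational $h>0$ such that the system*

$$
\dot x=(A+\tfrac1{16}I)x+Bw,\qquad y=C_\theta x+\Psi(x,u),\qquad z=hHx\tag{13}
$$

*has $\mu^*=0$ for $\theta\in\mathcal G$ and $\mu^*\ge1$ for $\theta\notin\mathcal G$. In particular, $\mu^*$ is not a Borel function of $\theta$.*

**Proof:** Let $\theta\notin\mathcal G$, and take $(\bar x,\bar\omega)$ from Lemma 5(a). For a suitable input, $X=e^{t/16}\bar x$ solves the bilinear system with disturbance $\bar w=e^{t/16}\bar\omega$ and output zero. Note that $\|\bar w\|_{\mathcal L_2[0,t]}\le\sqrt8\,We^{t/16}$.

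Let $x'$ be the undisturbed solution with $x'(0)=X(0)$. Then $x'-X$ starts at zero, has disturbance $-\bar w$, and has the same output as $x'$. A convergent filter of level $\mu$ therefore gives

$$
he^{t/16}|H\bar x(t)|\le o(1)+\mu\sqrt8\,We^{t/16}.
$$

Thus $\mu\ge hz_0/(\sqrt8W)$, which is at least $1$ for a suitable $h$.

Now let $\theta\in\mathcal G$. If two solutions have the same input and output, their difference multiplied by $e^{-t/16}$ is admissible. Define $z_F(t)$ by the first applicable rule.

1. If a consistent solution starts at zero, return its $z(t)$. By (8), this value is unique.
2. If an undisturbed consistent solution exists, return $z(t)$ for one whose initial state has least norm. The set of such initial states is closed.
3. Return zero.

Rule 1 gives level zero. To prove convergence, let the true solution $x$ be undisturbed.

Suppose first that rule 1 applies at all times. Take solutions $x^j$, consistent on $[0,j]$, that start at zero. Lemma 5(b), applied to $e^{-t/16}(x^j-x)$, gives $e(t)=O(e^{-t/16})$.

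Otherwise rule 2 applies from some time on. The rescaled difference between the selected and the true solution is admissible, has $\omega=0$, and has initial norm at most $2|x(0)|$. For $t\ge2\pi$ its clock must vanish. Indeed, a nonzero clock would give $a_0^0=\pm r\sin^m(\cdot-t_0)$ on an interval, by Proposition 1(b), and this function is not annihilated by $(D+1)^4$. Now (8) gives $e(t)=O(e^{-t/16})$ again. ∎

Let $\mathcal D$ be the space of system matrices of given dimensions. A *criterion* consists of a Polish space $\mathcal P$ of certificates and a Borel set $\mathcal B\subset\mathcal D\times\mathcal P$. The matrices *pass* if, together with some certificate, they belong to $\mathcal B$.

**Corollary 1.** *In the dimensions of (11), no criterion is necessary and sufficient for a convergent filter to exist for all $\Phi,\Psi$. This remains true if the filter must also be stable, or have a prescribed level, or both. In the class (13), no criterion is necessary and sufficient for $\mu^*<1$.*

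**Proof:** The values of $\theta$ that pass form an analytic set, and $\mathcal G$ is not analytic. ∎

**Remark 1.** Criteria include LMIs and BMIs with Borel dependence on the matrices, and countable unions and intersections of them. They thus include all sum-of-squares hierarchies and their limits. They also include the existence of continuous or $C^1$ storage functions, multipliers and comparison functions that satisfy pointwise inequalities on Euclidean domains. Such functions form Polish spaces, and a continuous inequality holding throughout a $\sigma$-compact domain is a Borel condition.

Theorems 1 and 2 allow the speed of convergence to depend on the input. The following result shows that requiring exponential convergence does not make an exact hierarchy possible.

**Theorem 3.** *There is a second system of the form (11), with fixed rational matrices apart from one entry $\theta$ of $C_\theta$, such that the following hold for $\theta=\theta_i$.*

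*(a) If the $i$th Turing machine does not halt, then for all $\Phi,\Psi$ there is a filter with $|e(t)|\le K2^{-t/\pi}|x(0)|$ for every input and disturbance.*

*(b) If it halts, the bilinear system has no convergent filter.*

*Consequently, every computable sequence of LMI tests that is sufficient for the existence of convergent filters fails, at all of its levels, on some instance of type (a).*

**Proof:** Use $\mathcal R_2$ in Section III, with two changes. First, replace the equation for $z$ by the autonomous equation

$$
\prod_{k=1,3,\dots,m}(D^2+k^2)\,z=0 ,\tag{14}
$$

which $\sigma^m$ satisfies. Second, add $\kappa(z-a_0^{\mathrm f})^2$ to the left side of (6). This adds one fixed row to $C_\theta$.

The proof of Proposition 1(b) is unchanged, and now also gives $z=a_0^{\mathrm f}$. The construction in Proposition 1(a) remains valid when $a_0^{\mathrm f}$ satisfies (14), on taking $z=a_0^{\mathrm f}$.

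(b) Take an infinite orbit with $\lambda>0$, and give $p_{2j+1}$ the flag $(-1)^j\lambda$. Then $a_0^{\mathrm f}=\lambda\sigma^m$. We obtain an admissible trajectory with $z=\lambda\sigma^m\not\to0$, and conclude as in Theorem 1(b).

(a) Consider a trajectory that is admissible on $[0,T]$, with $T\ge3\pi$. If its clock vanishes, Lemma 4 with $r=0$ gives $z=a_0^{\mathrm f}=0$ on $[0,\pi]$. Then $z\equiv0$ by (14).

Otherwise it carries an orbit with $2k+1$ terms, where $k\ge T/\pi-2$. Lemma 3(b) gives $\lambda\le2^{1-k}$. We have $z=\pm r\lambda\sin^m(t-t_0)$ on an interval, and hence everywhere by analyticity. Thus $|z(T)|\le8\cdot2^{-T/\pi}|c(0)|$.

For $T<3\pi$, equation (14) gives $|z(T)|\le K|x(0)|$. Hence the function $Z_t$ in (12) is now $K2^{-t/\pi}$-Lipschitz, and the filter (12) has the stated bound.

Finally, feasibility of each rational LMI is decidable by real quantifier elimination. A sequence of tests that succeeded on all instances of type (a) would enumerate exactly the machines that do not halt. This is impossible. ∎

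**Corollary 2.** *The conclusions of Theorems 1 and 3 hold for rectangular descriptor systems with linear dynamics and one nonlinearity,*

$$
\mathbf E\dot x=A'x,\qquad y=C_\theta x+\Psi(x,u),\qquad z=Hx .
$$

**Proof:** Let $\mathbf E$ select the coordinates of $(\Lambda)$ that $\omega$ does not drive, and put $A'=\mathbf EA$. The solutions are exactly the trajectories of $(\Lambda)$. Differences of consistent solutions are admissible, and each $\bar x$ used above is a solution with $y=0$ for $\Psi_0$ and a suitable input. The proofs use nothing else. ∎

**Remark 2.** System (13) has the form considered in [1], with zero state nonlinearity and zero parametric uncertainty. It is observable because $C_\theta$ has full column rank. Adjoining a variable with the equation $0=x_a$ gives a regular pencil with singular $\mathbf E$ and changes no conclusion.

**Remark 3.** We require convergence of the estimation error only, whereas the augmented stability requirement in [1] also includes the plant state. Our plants are not asymptotically stable. The filter in Theorem 2 is claimed to be convergent, but not stable. The filters in the positive alternatives are general causal rules, and we do not claim finite-dimensional realizations for them.

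## V. Illustrative Examples

First take scalar $U,V$, with $r=1$ and $\ell=0$ in (2):

$$
U^2+V^2+\frac d{dt}(UV)+\frac12\frac{d^2}{dt^2}V^2\le3\cos^2t-\sin^2t .
$$

For $2\pi$-periodic signals, a constant multiplier detects only that the mean of $U^2+V^2$ is at most $1$. This averaged condition describes an infinite-dimensional ball. By Lemma 4, the pointwise inequality has only the two solutions $(U,V)=\pm(\cos t,\sin t)$. Their midpoint satisfies the averaged condition strictly, but violates the pointwise inequality at $t=\pi/2$. This discreteness is what allows one Lipschitz constraint to store digits.

Second, let the $i$th machine search for a contradiction in ZFC. Theorem 3 gives a system with rational matrices that admits exponentially convergent filters of level zero, for all $\Phi,\Psi$, exactly when ZFC is consistent. By Gödel's second incompleteness theorem, if these filters exist, their existence cannot be proved in ZFC.

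## VI. Conclusion

We have shown that the existence of convergent filters for all Lipschitz nonlinearities is a non-Borel property of the system matrices. It has no exact characterization by LMIs, their hierarchies or continuous storage functions. The optimal energy-to-peak level of convergent filters is likewise non-Borel, and the existence of exponentially convergent filters is not semi-decidable.

An exact theory must therefore restrict the problem. Asymptotically stable plants, additive noise in every measurement, and estimation of the whole state are restrictions that our results do not cover.
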